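# Equivalence in Global and Local Announcement Logic is PSPACE-complete for Three or More Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask how hard it is to decide whether two finite pointed epistemic models satisfy the same formulas of global and local announcement logic (GLAL). For public announcement logic this is bisimilarity, which is decidable in polynomial time. We prove that for GLAL the problem is PSPACE-complete, for every fixed set of at least three agents and an unbounded supply of atoms. Hence, in this setting, no notion of bisimulation with short and efficiently checkable witnesses captures the logic on finite models, unless NP = PSPACE. The hardness depends on the information that announcements erase. Once public assignments are added to the language, two finite pointed models are equivalent exactly when their cores, computable in polynomial time, are isomorphic, and for two or more agents the problem is complete for graph isomorphism. We also show that, with three or more agents, global announcements separate finite models that local ones cannot, and assignments separate finite models that GLAL cannot.

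## 1 Introduction

In this paper we study when two finite epistemic models are indistinguishable in global and local announcement logic (GLAL), introduced by Belardinelli, van Ditmarsch and van der Hoek [4]. For epistemic logic and public announcement logic [14] the answer is classical. The models must be bisimilar [10], and this can be tested in polynomial time [13]. A local announcement, however, acts only around the actual world. It can mark one of two bisimilar worlds, so bisimilarity no longer suffices. A stronger relation, ±-bisimilarity, is shown in [4] to preserve GLAL formulas. One would expect some relation of the same kind to capture the logic exactly.

We show that this expectation fails unless NP = PSPACE. With at least three agents and no bound on the number of atoms, deciding whether two worlds of a finite model satisfy the same GLAL formulas is PSPACE-complete. No formula is part of the input. The lower bound therefore requires models in which a quantified Boolean formula is true exactly when *some* GLAL formula, of any size, separates two given worlds.

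Expressive strength alone does not explain this result. If we enrich GLAL with public assignments, which store the extension of a formula in an atom, equivalence reduces to graph isomorphism. Without assignments, a formula can mark a position only by cutting links of the model, and afterwards it may be unable to tell which links it has cut. In our models every useful mark destroys some information. A formula can succeed only by first saving that information with a global announcement, and this poses a smaller problem of the same kind.

**Related Work.** Bisimulations for logics that change the model are given in [1, 3]. The closest to our setting are those of Li [11], for a logic of local and definable link deletion. They relate entire updated models, so they do not yield witnesses of polynomial size. Ghosh, Gupta and Li [8] give polynomial-space algorithms for bisimilarity in sabotage logic and related logics. Our upper bound uses a similar recursion, combined with partition refinement to find the definable sets. We know of no earlier PSPACE lower bound for comparing finite models in any of these logics. The comparison problem has recently been studied for knowing-how logic in [2].

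PSPACE-hardness of *model checking* is familiar, for instance for sabotage [12] and for semi-private announcements [9]. In those results the input formula carries the quantifiers. Our encoding of parity equations follows the idea of Cai, Fürer and Immerman [5]. Public assignments are taken from [6], and our modules are an epistemic analogue of the modules of a graph [7].

**Schema of the paper.** Section 2 recalls GLAL and gives two examples. Section 3 states the main theorem, and Section 4 presents the reduction. Section 5 compares GLAL with its local fragment and with its extension by assignments. We conclude in Section 6. The remaining proofs are in the appendix.

## 2 Global and Local Announcements

**Syntax.** Fix a finite set $Ag$ of agents and a countably infinite set of atoms. The formulas of GLAL [4] are given by

$$\phi ::= p \mid \neg\phi \mid \phi\land\phi \mid C_A\phi \mid [\phi]^-_A\phi \mid [\phi]^+_A\phi ,$$

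where $p$ is an atom and $A\subseteq Ag$. We write $K_a$ for $C_{\{a\}}$, $\hat K_a$ for its dual, and $C$ for $C_{Ag}$.

**Semantics.** A model $\mathcal M$ consists of a set $W$ of worlds, an equivalence relation $\sim_a$ for each agent, and a valuation. In a *finite* model, $W$ is finite and all but finitely many atoms are false everywhere.

The classes of $\sim_a$ are the *$a$-cells*. The *$A$-component* of $w$ is the set of worlds reachable from $w$ by the relations $\sim_a$ with $a\in A$. A model is *connected* if it has one $Ag$-component. To *split* a cell $E$ by a set $X$ is to replace it by the nonempty sets among $E\cap X$ and $E\setminus X$.

**Definition 1 (Satisfaction).** Atoms and connectives are interpreted as usual, and $[\![\phi]\!]$ is the set of worlds satisfying $\phi$. The formula $C_A\phi$ holds at $w$ if $\phi$ holds throughout the $A$-component of $w$. The formula $[\phi]^\pm_A\psi$ holds at $w$ if $\phi$ is false at $w$, or $\psi$ holds at $w$ in the following *refinement*:

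- for the *local* announcement $[\phi]^-_A$, split the $a$-cell of $w$ by $[\![\phi]\!]$, for each $a\in A$;
- for the *global* announcement $[\phi]^+_A$, split every $a$-cell in the $A$-component of $w$ by $[\![\phi]\!]$, for each $a\in A$.

For $A=\{a\}$ the two operators agree, and we write $[\phi]_a$. Truth at a world depends only on its $Ag$-component. We may therefore regard the *public* announcement $[\phi]^+_{Ag}$ as deleting the worlds where $\phi$ is false.

**Example 1 (Marking).** For $k\le n$ and $e\in\{0,1\}$, take a $d$-cell with two worlds, one satisfying only $p_{k,e}$ and the other only $\mathit{tag}$. Put all worlds of the first kind in one $c$-cell. The formula
$$\hat K_c\big((p_{k,0}\lor p_{k,1})\land[\neg\mathit{tag}]_d\,\psi\big)$$
chooses a value for the $k$-th variable by cutting off a tag. Inside $\psi$, the formula $\hat K_c(p_{k,1}\land K_d\neg\mathit{tag})$ reads the choice back.

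In this way GLAL evaluates quantified Boolean formulas. So, unless P = PSPACE, the polynomial bound for model checking stated in [4] cannot hold when the formula is part of the input. We do not use the complexity results of [4].

**Example 2 (Forgetting).** Let the $b$-cells be $\{w,v_0\}$ and $\{v_1\}$, with $p$ true only at $w$. Announcing $p$ to $b$ at $w$ leaves three singleton cells. The result would be the same had $w$ been joined to $v_1$. The spare cell $\{v_1\}$ thus hides where the cut was made.

## 3 Bisimulations and the Equivalence Problem

We write $(\mathcal M,w)\equiv(\mathcal M',w')$ if the two pointed models satisfy the same GLAL formulas.

**Definition 2 (Equivalence Problem).** Given two finite pointed models, decide whether $(\mathcal M,w)\equiv(\mathcal M',w')$.

**Theorem 1.** *For every fixed set of at least three agents, the equivalence problem for GLAL is PSPACE-complete. It is PSPACE-hard already for two worlds of one model. The lower bound holds for every fragment of GLAL that contains the atoms and is closed under the connectives, the operators $K_a$, public announcements and announcements to single agents.*

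Modal bisimulations and ±-bisimulations are relations between worlds whose defining conditions can be checked in polynomial time. Any such notion places its bisimilarity problem in NP. Isomorphism is in NP as well, so we obtain the following.

**Corollary 2.** *Suppose that there are at least three agents and that NP ≠ PSPACE. Then $\equiv$ on finite pointed models is not captured by any notion of bisimulation whose witnesses have polynomial size and can be checked in polynomial time. Nor is it captured by isomorphism of normal forms computable in polynomial time.*

The upper bound needs no assumption on the number of agents.

**Proposition 3.** *The equivalence problem for GLAL is in PSPACE.*

## 4 From Circuits to Models

In this section we give the reduction. It uses three agents $b,c,d$. Any further agents get the identity relation. For $a\in\{b,c\}$, we write $\bar a$ for the other member of $\{b,c\}$.

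**Definition 3 (Circuit).** A *circuit* is a finite directed acyclic graph with a root from which all nodes are reachable, and in which each node has at most two children and at most two parents. Nodes with children are *gates*, labelled AND or OR. The other nodes are *tests*. Each test $j$ is labelled by a gate $\ell(j)$.

Let $P$ be a set of nodes. A test $j$ *holds at* $P$ if $\ell(j)\in P$. An AND gate $j$ holds at $P$ if all its children hold at $P\cup\{j\}$, and an OR gate $j$ does if some child holds at $P\cup\{j\}$. Otherwise the node *fails at* $P$.

Holding is monotone in $P$, and $j$ holds at $P$ iff it holds at $P\cup\{j\}$.

**Lemma 4.** *It is PSPACE-hard to decide whether the root of a circuit holds at $\emptyset$.*

**Proof.** We reduce from the truth of $Q_1p_1\cdots Q_np_n\,\psi$, with $\psi$ in negation normal form [15]. For $k\le n$ take a gate $g_k$, labelled AND if $Q_k=\forall$ and OR otherwise. It has two children $g_k^+$ and $g_k^-$, each with the single child $g_{k+1}$. Let $g_{n+1}$ be the root of the syntax tree of $\psi$. Its leaves $p_k$ and $\neg p_k$ become tests labelled $g_k^+$ and $g_k^-$. Paths from $g_1$ to $g_{n+1}$ correspond to truth assignments, so $g_1$ holds at $\emptyset$ iff the formula is true. ∎

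Fix a circuit. We turn it into equations, then into constraints, and then into a model. A *bit* is a variable with values in $\{1,-1\}\subseteq\mathbb Z_3$.

**Equations.** Each node $j$ has *basic bits* $s_j^b,s_j^c,t_j$. Each test $j$ has one more basic bit $r_j$. The *rules* of a gate $j$ are the equations
$$s_j^b\prod_{k\in J}s_k^b=s_j^c\prod_{k\in J}s_k^c .$$
An AND gate has one rule, in which $J$ is its set of children. An OR gate has one rule for each child $k$, with $J=\{k\}$. A test $j$ has the rule $s_j^b\,r_j=s_j^c\,t_{\ell(j)}$. It also contributes the *copy equation* $r_j=t_{\ell(j)}$, which is not a rule. We write $\mathrm{left}(q)$ and $\mathrm{right}(q)$ for the two sides of an equation $q$.

For a gate $j$, let $F(j)$ consist of $s_j^b$ and the bits $s_k^b$ of its children. For a test, let $F(j)=\{s_j^b,r_j\}$. A node $j$ *guards* $q$ if $q$ contains a bit of $F(j)$ and is not a rule of $j$. The set $G(j)$ of equations guarded by $j$ has at most 12 elements. We order the guards of each equation arbitrarily.

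**Constraints.** The set of *strands* is $I=\{b,c\}\times\{\pm1\}\times\mathbb Z_3$. A strand $(a,t,\omega)$ is *spare* if $\omega=0$. We add the following variables.

- An equation $q$ with $n$ guards gets a *mask* bit $m_q$ and *wire* bits $y_{q,0},\dots,y_{q,n}$.
- A node $j$ gets variables $Z_j$ and $Z'_j$, ranging over arrays $z\in\{\pm1\}^{I\times G(j)}$. We write $z_i$ for row $i$ of $z$.
- A node $j$ gets variables $U_j^b$ and $U_j^c$, ranging over $\mathbb Z_3^{\{\pm1\}}$.
- A node $j$ gets two *hubs* $H_j$ and $H'_j$, ranging over pairs $(z,u)$, where $z$ is an array as above and $u\in\mathbb Z_3^{\{b,c\}\times\{\pm1\}}$.

A *constraint* is a list of variables together with a set of allowed tuples of values. Each of (C1)–(C3) below specifies two separate constraints.

- **(C1)** For $q$ with $n$ guards: $y_{q,0}=m_q\,\mathrm{left}(q)$, and $y_{q,n}=m_q\,\mathrm{right}(q)$.
- **(C2)** If $j$ is the $p$-th guard of $q$: $y_{q,p-1}=\prod_{i\in I} Z_j(i,q)$, and $y_{q,p}=\prod_{i\in I} Z'_j(i,q)$.
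- **(C3)** For each $j$: $H_j=(Z_j,(U_j^b,U_j^c))$, and $Z'_j$ is the first component of $H'_j$.
- **(C4)** For each $j$ and $a\in\{b,c\}$: the list $(U_j^a,U_j^a,s_j^a)$, with allowed tuples $(u,\,u+(s,s),\,s)$.

In (C4) the two occurrences of $U_j^a$ take different values. Its role is to tie the bit $s_j^a$ to an orientation of $\mathbb Z_3$.

**Definition 4 (The model $\mathcal M$).** Each world satisfies exactly one atom, its *colour*. We list the worlds together with the names of their cells. All cells not mentioned are singletons. Below, $j$ ranges over nodes and $i=(a,t,\omega)$ over strands.

1. For each variable $X$ that is not a hub and each value $e$, there is a *tag* of colour $\mathit{tag}_X$. It lies in the $d$-cell $[X=e]$.
2. For each constraint $\kappa$ on $X_1,\dots,X_n$, each allowed tuple $e$ and each position $p$, there is a *link* of colour $\mathit{link}_{\kappa,p}$. It lies in the $c$-cell $[\kappa,e]$ and the $d$-cell $[X_p=e_p]$.
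3. For each value $(z,u)$ of $H_j$, there is a *left world* $L_j(i,z,u)$ of colour $L_j^a$. It lies in the $d$-cell $[H_j=(z,u)]$ and the $\bar a$-cell $[j,i,z_i,u_{a,t}]$.
4. For each value $(z,v)$ of $H'_j$, there is a *right world* $R_j(i,z,v)$ of colour $R_j^a$. It lies in the $d$-cell $[H'_j=(z,v)]$, the $\bar a$-cell $[j,i,z_i,v_{a,t}+\omega]$ and the $a$-cell $[j,i]$.
5. For each $t\in\{\pm1\}$ and $x=(x_b,x_c)\in\{\pm1\}^2$, there is a *probe* $\Gamma_j(t,x)$ of colour $\Gamma_j$. It lies in the $d$-cell $[t_j=t]$, the $b$-cell $[j,(b,t,x_b)]$ and the $c$-cell $[j,(c,t,x_c)]$.

The cells $[j,i,\cdot,\cdot]$ are *middle cells*, and the cells $[j,i]$ are *sockets*. A probe is *even* if $x_b=x_c$, and *odd* otherwise.

All domains and arities are bounded by a constant, so $\mathcal M$ can be computed in polynomial time.

The idea is as follows. The equations force $s_j^b=s_j^c$, and this makes even and odd probes structurally different. To detect the difference, a formula has to leave the probe, so it first marks the probe by splitting its sockets. As in Example 2, the spare strands make these marks useless. A public announcement can remove the spare sockets of $j$ beforehand, but this breaks the equations guarded by $j$. The rules of $j$ survive, and they fix the parity at $j$ only relative to the parities at its children. These must therefore be recorded first, which requires them to be definable. Meanwhile the cell of $t_j$ can be marked without loss, which corresponds to adding $j$ to $P$.

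The next two propositions make this precise.

**Proposition 5.** *If a node $j$ holds at $\emptyset$, then some formula is true in $\mathcal M$ at the even probes of $j$ and false at the odd ones. It can be built from atoms, connectives, the operators $K_a$, public announcements and announcements to single agents.*

**Proposition 6.** *If a node $j$ fails at $\emptyset$, then all probes of $j$ satisfy the same GLAL formulas in $\mathcal M$.*

Theorem 1 follows from Proposition 3, Lemma 4, and these two propositions applied to the root, since PSPACE is closed under complement.

## 5 GLAL, Local Announcements, and Assignments

Let GLAL$^{:=}$ extend GLAL with public assignments [6]. The formula $[p:=\phi]\psi$ holds at $w$ if $\psi$ holds at $w$ after the extension of $p$ has been changed to $[\![\phi]\!]$. Assignments respect bisimilarity, so adding them to public announcement logic leaves equivalence of finite models unchanged. In GLAL they change it substantially.

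**Definition 5 (Core).** A *module* is a nonempty set $X$ of worlds that agree on all atoms, such that for each agent $a$, either $X$ is contained in an $a$-cell or $X$ is a union of $a$-cells. A model is *prime* if all its modules are singletons.

To *contract* a module is to delete all its worlds but one. If the actual world was in the module, the remaining world becomes the actual world. A *core* of a finite pointed model is a prime pointed model obtained by passing to the $Ag$-component of the actual world and repeatedly contracting modules.

**Theorem 7.** *The core of a finite pointed model is unique up to isomorphism and computable in polynomial time. Two finite pointed models satisfy the same formulas of GLAL$^{:=}$ iff their cores are isomorphic.*

**Corollary 8.** *For every fixed set of at least two agents, the equivalence problem for GLAL$^{:=}$ is polynomial-time equivalent to graph isomorphism.*

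The models of Section 4 also give two separations, with no complexity assumption.

**Theorem 9.** *Suppose that there are at least three agents.*

1. *Some finite model has two worlds that agree on all GLAL formulas without global announcements, but not on all GLAL formulas.*
2. *Some finite model has two worlds that agree on all GLAL formulas, but not on all formulas of GLAL$^{:=}$.*

## 6 Conclusions

With three or more agents, comparing finite models takes polynomial time for public announcement logic, is PSPACE-complete for GLAL, and is equivalent to graph isomorphism for GLAL with assignments. Unless NP = PSPACE, the middle one of these three increasingly expressive logics has the hardest comparison problem.

Our lower bound does not cover two agents, because probes and right worlds each lie in three nontrivial cells. Nor does it cover a bounded number of atoms, or the fragment with local announcements only. We leave these cases open. It would also be interesting to know whether the spare strands can be adapted to the logic of definable link deletion [11].

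## Appendix with Proofs

### Proof of Proposition 3

We give a recursive procedure that takes two finite models and computes $\equiv$ on the disjoint union of their sets of worlds. It maintains a partition in which worlds of different blocks are inequivalent. By finiteness, every union of blocks is then defined by one formula in both models.

Start with the partition by valuation, and apply the following steps until neither changes it.

1. Split a block according to whether the $a$-cell of a world meets a given block.
2. If step 1 changes nothing, the partition is a modal bisimulation. Take a union $X$ of blocks, a coalition $A$ and a sign $\pm$. For $w\in X$, let $\mathcal M_w$ be the corresponding refinement by $X$ at $w$ of the model containing $w$. It equals the original model iff $X$ contains all $a$-cells of $w$ with $a\in A$ (local case), or the $A$-component of $w$ (global case). This depends only on the block of $w$. Split each block on which the refinement is proper according to the relation $(\mathcal M_w,w)\equiv(\mathcal M_{w'},w')$, computed recursively.

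Both steps separate only inequivalent worlds. At the end, every formula is constant on blocks, by induction on the formula. Only the case $[\phi]^\pm_A\psi$ needs comment. Here $[\![\phi]\!]$ is a union of blocks. On a block inside it where the refinement is not proper, we use the hypothesis for $\psi$. On the other blocks inside it, we use stability under step 2.

The choices in step 2 can be enumerated in polynomial space. Define the rank of a model as $\sum_a(|W|-\text{number of }a\text{-cells})$. In each recursive call both models are proper refinements, so the larger of the two ranks decreases. The recursion therefore has polynomial depth. ∎

### Proof of Proposition 5

A *stage* is a model obtained from $\mathcal M$ by deleting at most one tag of each variable and, for a single node $j$, making some of the following changes:

- deleting the right worlds of the spare strands of $j$;
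- deleting the odd probes of some children of $j$;
- splitting the two sockets of one probe of $j$ into probes and right worlds.

Every stage is connected. Indeed, for each node $k$, (C3) connects all cells of $Z_k,U_k^b,U_k^c$ and $H_k$, and (C4) attaches the cells of $s_k^a$. Every left world lies in a cell of $H_k$, and every right world shares a middle cell with a left world. Every cell of $H'_k$ retains a right world, and (C3) attaches the cells of $Z'_k$. Every cell of $t_k$ retains a probe with an unsplit socket. Finally, (C1) and (C2) attach the remaining variables and join each gate to its children.

So in a stage, $\Diamond\phi:=\neg C\neg\phi$ says that $\phi$ holds somewhere.

*Setting variables.* Say that $X$ is *set to* $e$ if the tag in $[X=e]$ has been deleted. Let $\mathit{tag}$ be the disjunction of all tag colours. Let $\mathit{in}_X$ be the disjunction of the other colours that occur in the cells of $X$. These colours occur nowhere else, and each cell of $X$ contains a world satisfying $\mathit{in}_X$. Put
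$$\mathit{sel}_X:=\mathit{in}_X\land K_d\neg\mathit{tag},\qquad \exists X\,\psi:=\Diamond(\mathit{in}_X\land[\neg\mathit{tag}]_d\,\psi).$$
We use $\exists X\,\psi$ only when $X$ is unset and the truth of $\psi$ in a stage is independent of the world. It then says that $\psi$ holds after setting $X$ to some value.

Put $\mathit{port}(\theta):=\hat K_d\hat K_c\theta$. Suppose that $\theta$ defines a cell of $Z_k$ or $U_k^a$. By (C3), at a left world of $k$ the formula $\mathit{port}(\theta)$ says that the corresponding component of the hub has the value of that cell. The same holds for $Z'_k$ at right worlds.

*Checking an equation.* Let $\kappa$ be a constraint from (C1) or (C2) whose variables are all set. Their values form an allowed tuple iff
$$\mathit{Sat}_\kappa:=\Diamond(\mathit{link}_{\kappa,1}\land K_cK_d\neg\mathit{tag})$$
holds. Next, suppose that $Z_k$ and $Z'_k$ are set to $z$ and $z'$, and that no right world of $k$ has been deleted. Then
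$$\mathit{Same}_k:=\bigwedge_{a\in\{b,c\}}C\Big(R_k^a\land \mathit{port}(\mathit{sel}_{Z'_k})\to\hat K_{\bar a}\big(L_k^a\land \mathit{port}(\mathit{sel}_{Z_k})\big)\Big)$$
holds iff $z=z'$. This is because $R_k(i,z',v)$ shares its middle cell with some $L_k(i,z,u)$ iff $z_i=z'_i$.

For an equation $q$, take the conjunction of $\mathit{Sat}_\kappa$ for its constraints in (C1) and (C2), and of $\mathit{Same}_k$ for its guards $k$. Let $\mathit{Eq}_q$ be obtained by prefixing $\exists X$ for the mask, the wire bits, and the variables $Z_k,Z'_k$ of the guards. The conjunction forces all wire bits to be equal, and any common value can be realised in (C2). Hence, if the basic bits of $q$ are set and no guard of $q$ has lost a right world, $\mathit{Eq}_q$ holds iff the values of these bits satisfy $q$.

*Reading an orientation.* Suppose that $U_k^a,s_k^a,t_k$ are set to $u,s,t$. Let $\kappa$ be the constraint (C4) for $k$ and $a$, and put
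$$\begin{aligned}
\mathit{next}&:=\hat K_d\big(\mathit{link}_{\kappa,2}\land\hat K_c(\mathit{link}_{\kappa,1}\land \mathit{sel}_{U_k^a})\land\hat K_c\,\mathit{sel}_{s_k^a}\big),\\
\mathit{over}(\theta)&:=R_k^a\land\hat K_{\bar a}(L_k^a\land \mathit{port}(\theta)),\\
\mathit{Al}_k^a&:=\mathit{over}(\mathit{sel}_{U_k^a})\land\hat K_d\big(\mathit{over}(\mathit{next})\land\hat K_a\,\mathit{sel}_{t_k}\big).
\end{aligned}$$
The formula $\mathit{next}$ defines the cell $[U_k^a=u+(s,s)]$.

Let $\omega\ne0$, and suppose that the socket of $(a,t,-\omega)$ is unsplit. At $R_k((a,t,\omega),z,v)$, the first conjunct of $\mathit{Al}_k^a$ says that $v_{a,t}+\omega=u_t$. Given this, the second says that the right worlds of $(a,t,\omega+s)$ share their $a$-cell with a probe. That strand is $(a,t,-\omega)$ if $s=\omega$, and is spare otherwise. Therefore:

$$\text{some right world of the strand }(a,t,\omega)\text{ satisfies }\mathit{Al}_k^a\iff s=\omega.\tag{1}$$

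Define
$$\begin{aligned}
\mathit{Even}_k&:=\exists t_k\,\exists U_k^b\,\exists U_k^c\ \Diamond\big(\Gamma_k\land \mathit{sel}_{t_k}\land\hat K_b\mathit{Al}_k^b\land\hat K_c\mathit{Al}_k^c\big),\\
\mathit{Own}_j&:=\exists U_j^b\,\exists U_j^c\bigwedge_{a\in\{b,c\}}\Diamond\big(\mathit{Al}_j^a\land K_a\neg\Gamma_j\big).
\end{aligned}$$
If the odd probes of $k$ have been deleted, then by (1) $\mathit{Even}_k$ says that $s_k^b$ and $s_k^c$ are set to the same value.

Now suppose that $t_j$ is set to $t$, the spare right worlds of $j$ have been deleted, and the sockets of $\Gamma_j(t,x)$ have been split. Then $R_j^a\land K_a\neg\Gamma_j$ defines the right worlds of the strand $(a,t,x_a)$. By (1), $\mathit{Own}_j$ says that $s_j^b$ and $s_j^c$ are set to $x_b$ and $x_c$.

*The recursion.* Let $P$ be a set of proper ancestors of $j$ at which $j$ holds. We construct a formula $\delta_{P,j}$ with the following property. If $\mathcal M$ is changed only by setting the bits $t_k$ with $k\in P$, to any values, then a probe of $j$ satisfies $\delta_{P,j}$ iff it is even. We use induction from the tests upwards. The formula has the form
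$$\delta_{P,j}:=[\neg\mathit{tag}]_d\ \Big[\chi\land\bigwedge_{a\in\{b,c\}}(R_j^a\to\hat K_a\Gamma_j)\Big]^+_{Ag}\ [\Gamma_j]_b\,[\Gamma_j]_c\ \beta .$$
At $\Gamma_j(t,x)$, the first announcement sets $t_j$ to $t$. The second deletes the spare right worlds of $j$ and the worlds falsifying $\chi$. The last two split the sockets of the probe. All four will be truthful.

If $j$ is a gate, choose a rule $q$ of $j$ such that all members of its set $J$ hold at $P\cup\{j\}$. Put
$$\chi:=\bigwedge_{k\in J}(\Gamma_k\to\delta_{P\cup\{j\},k}).$$
By induction, $\chi$ fails exactly at the odd probes of the nodes in $J$. Let $\beta$ be
$$\mathit{Own}_j\land \mathit{Eq}_q\land\bigwedge_{k\in J}\mathit{Even}_k,$$
prefixed by $\exists X$ for each basic bit $X$ of $q$. Since $j$ does not guard $q$, the formula $\mathit{Eq}_q$ has its intended meaning. So $\beta$ says that $q$ has a solution with $s_j^b=x_b$, $s_j^c=x_c$, and $s_k^b=s_k^c$ for $k\in J$. This holds iff $x_b=x_c$.

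If $j$ is a test, let $q$ be its rule and $q'$ its copy equation. The bit $t_{\ell(j)}$ is set, because $\ell(j)\in P$. Put
$$\chi:=\neg\Big(\mathit{tag}_{r_j}\land\hat K_d\big(\mathit{in}_{r_j}\land[\neg\mathit{tag}]_d\,\mathit{Eq}_{q'}\big)\Big),\qquad \beta:=\exists s_j^b\,\exists s_j^c\,(\mathit{Own}_j\land \mathit{Eq}_q).$$
The formula $\chi$ is evaluated before any right world is deleted. So the public announcement sets $r_j$ to the value of $t_{\ell(j)}$. Again $\beta$ holds iff $x_b=x_c$.

The required formula is $\delta_{\emptyset,j}$. In it, $C$ can be replaced by $|W|$ iterations of "everybody knows". ∎

### Proof of Proposition 6

For a probe $w$ and $a\in\{b,c\}$, let $w^a$ be the probe obtained by negating $x_a$.

*Types.* Let $P$ be any set of nodes. The *pinned* bits are the $t_j$ with $j\in P$ and the $r_j$ with $\ell(j)\in P$. The *$P$-type* of a world consists of its colour and the following data:

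- for a tag, its value if its variable is pinned;
- for a link, the entries of its tuple at pinned bits;
- for a left or right world of $j$ on the strand $(a,t,\omega)$, whether $\omega=0$, and also $t$ if $j\in P$;
- for a probe $\Gamma_j(t,x)$, the value $t$ if $j\in P$, and its parity if $j$ holds at $P$.

We identify a type with the set of worlds that have it.

A model $\mathcal N$ with the worlds and valuation of $\mathcal M$ is *$P$-admissible* if each agent $a$ has a function $f_a$ on $P$-types with the following property. Two worlds are $a$-related in $\mathcal N$ iff they are $a$-related in $\mathcal M$ and $f_a$ agrees on their types. In particular, $\mathcal M$ is $\emptyset$-admissible. We use three facts about a $P$-admissible $\mathcal N$.

- **(A1)** If $P\subseteq P'$, then $\mathcal N$ is $P'$-admissible. This holds because $P'$-types refine $P$-types.
- **(A2)** Let $X$ and $Y$ be unions of $P$-types, with $Y$ also a union of $a$-cells of $\mathcal N$. Splitting all $a$-cells in $Y$ by $X$ preserves $P$-admissibility. It suffices to let $f_a$ also record membership in $X\cap Y$.
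- **(A3)** A type-preserving permutation that maps each $a$-cell of $\mathcal N$ into an $a$-cell of $\mathcal M$, for every $a$, is an automorphism of $\mathcal N$. Indeed, it maps related pairs to related pairs, and $\mathcal N$ is finite.

*Transformations.* A *transformation* $\gamma$ consists of values $\gamma(X)$ for all bits and all variables $Z_j,Z'_j$, satisfying (C1) and (C2), together with a vector $\eta^j\in\mathbb Z_3^{\{b,c\}\times\{\pm1\}}$ for each node $j$.

It acts on the values of a bit $X$ by multiplication with $\gamma(X)$. At a node $j$, write $\epsilon_a=\gamma(s_j^a)$ and $\theta=\gamma(t_j)$. Then $\gamma$ sends

- the strand $i=(a,t,\omega)$ to $\gamma i=(a,\theta t,\epsilon_a\omega)$;
- the probe $\Gamma_j(t,(x_b,x_c))$ to $\Gamma_j(\theta t,(\epsilon_bx_b,\epsilon_cx_c))$;
- a vector $u$ to $u'$ with $u'_{a,\theta t}=\epsilon_au_{a,t}+\eta^j_{a,t}$, in both hubs and in the variables $U_j^a$;
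- an array $z$ in $Z_j$ or $H_j$ to $z'$ with $z'_{\gamma i}=\gamma(Z_j)_i\,z_i$, the product being entrywise;
- an array in $Z'_j$ or $H'_j$ in the same way, using $\gamma(Z'_j)$.

This action preserves the allowed tuples of (C1)–(C4). It therefore permutes the worlds and preserves colours. By Definition 4 it maps cells to cells, with one possible exception. The left worlds of a middle cell $[j,i,\cdot,\cdot]$ go to one middle cell, and so do its right worlds, but these two cells coincide only when $\gamma(Z_j)_i=\gamma(Z'_j)_i$.

Suppose that values for the basic bits and masks are given. We can complete them one equation $q$ at a time, in two situations.

- **(E1)** If they satisfy $q$, give all its wire bits the value $m_q\,\mathrm{left}(q)$. At each guard $k$, choose any column with that product, and use it as column $q$ of both $\gamma(Z_k)$ and $\gamma(Z'_k)$.
- **(E2)** Suppose that they violate $q$, that $j$ guards $q$, and that $i$ is a strand. Give the wire bits before $j$ the value $m_q\,\mathrm{left}(q)$, and those after $j$ the opposite value. Choose the columns as in (E1), except that at $j$ the two columns differ exactly in row $i$.

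A *$P$-symmetry* is a transformation that satisfies $\gamma(s_j^b)=\gamma(s_j^c)$ and $\gamma(Z_j)=\gamma(Z'_j)$ for all nodes, $\gamma(r_j)=\gamma(t_{\ell(j)})$ for all tests, and $\gamma(t_j)=1$ for $j\in P$.

**Lemma 10.** *Every $P$-symmetry is an automorphism of every $P$-admissible model. If two worlds have the same $P$-type and are not probes of opposite parity, then some $P$-symmetry maps the first to the second.*

**Proof.** The first claim follows from (A3).

For the second, the conditions on the basic bits imply all equations. By (E1) we may therefore choose freely the common value of $\gamma(s_j^b)$ and $\gamma(s_j^c)$ at each node, the values $\gamma(t_j)$ for $j\notin P$, the masks, and the vectors $\eta^j$. By adjusting the masks, we may instead prescribe any one wire bit, or any one array $\gamma(Z_j)$. This handles tags and probes.

A tuple of (C1) is determined by the mask and the bits on one side of the equation, and the unpinned ones among these can be changed independently. A tuple of (C2), (C3) or (C4) is determined by an array, a hub value, or a pair $(u,s)$, respectively, and each of these can be moved arbitrarily. For a left or right world, first choose $\theta$ and $\epsilon_a$ to move the strand, and then the array and $\eta^j$ to move the hub value. ∎

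In the next two lemmas, $\mathcal N$ is $P$-admissible, $j$ fails at $P$, and $w=\Gamma_j(t,x)$. Thus the four probes $\Gamma_j(t,\cdot)$ have the same type. Call $\mathcal N$ *intact at $w$* if it splits none of the following cells of $\mathcal M$: the cells of $H_j$ and $H'_j$, the middle cells of $j$, and the four sockets containing the probes $\Gamma_j(t,\cdot)$.

**Lemma 11.** *If $\mathcal N$ is not intact at $w$, then some automorphism of $\mathcal N$ maps $w$ to $w^b$ or to $w^c$.*

**Proof.** Suppose first that one of the two sockets $[j,(a,t,\pm1)]$ is split. They contain the same two types, so in both the probes are separated from the right worlds. By (A3), negating $x_a$ in the probes $\Gamma_j(t,\cdot)$ and fixing all other worlds is an automorphism.

Otherwise a hub cell or a middle cell of $j$ is split. Choose a set $D\subseteq F(j)$ as follows.

- If $j$ is a test or an OR gate, let $D=F(j)$.
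- If $j$ is an AND gate, let $D=\{s_j^b,s_k^b\}$, where $k$ is a child that fails at $P\cup\{j\}$.

Since $j$ fails at $P$, no bit of $D$ is pinned, and by monotonicity every node $k$ with $s_k^b\in D$ fails at $P$. Give the value $-1$ to the bits in $D$, and $1$ to the other basic bits and to the masks. Each rule of $j$ contains exactly two bits of $D$ and so is satisfied. Hence every violated equation is guarded by $j$.

For any chosen strand $i$, (E1) and (E2) now give a transformation $\gamma$, with all $\eta^k=0$, that maps $w$ to $w^b$. It preserves $P$-types. It maps cells of $\mathcal M$ to cells, except possibly the middle cells of the strand $i$ of $j$. We choose $i$ according to the split. Note that the left worlds of one strand of $j$ have a single type. So do its right worlds, the links in the cells of $H_j$, and the links in the cells of $H'_j$.

*A middle cell is split.* Let $i$ be its strand. Then $\mathcal N$ separates left from right worlds in every middle cell of $i$. By (A3), $\gamma$ is an automorphism.

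*A cell of $H'_j$ is split.* Each cell of $H'_j$ consists of one link and one right world from each strand. Let $I_0$ be the set of strands whose right worlds are separated from the link in $\mathcal N$. This set is nonempty. It depends only on types, so it is the same for all cells of $H'_j$, and it is invariant under the action on strands. Choose $i\in I_0$.

Let $\tau$ act as $\gamma$, except that on the right worlds of $j$ with strand in $I_0$ it uses $\gamma(Z_j)$ in place of $\gamma(Z'_j)$. This is a type-preserving permutation. On each strand, the row of that strand is now multiplied by the same signs for left and right worlds, so $\tau$ maps middle cells to middle cells. A cell of $\mathcal N$ inside a cell of $H'_j$ consists either entirely of exceptional right worlds or entirely of other worlds. In both cases $\tau$ maps it into one cell of $H'_j$. The action on sockets is unchanged. By (A3), $\tau$ is an automorphism, and $\tau(w)=w^b$.

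*A cell of $H_j$ is split.* Exchange left and right in the previous case. ∎

**Lemma 12.** *Let $\mathcal N$ be intact at $w$, let $X$ be a union of $P$-types containing $w$, and let $A\subseteq Ag$. Write $\mathcal N_{w'}$ for the local refinement by $X$ for $A$ at a world $w'$. If the $a$-socket of $w$ is split in $\mathcal N_w$, then $(\mathcal N_w,w)$ and $(\mathcal N_{w^a},w^a)$ are isomorphic.*

**Proof.** Let $\pi$ send the strand $(a,t,\omega)$ to $(a,t,\omega-x_a)$ for each $\omega$, and fix the other strands. Define $\sigma$ as follows. At the node $j$ it

- applies $\pi$ to the strands, and moves row $i$ of each array to row $\pi i$;
- adds $x_a$ to the coordinate $v_{a,t}$ in the values of $H'_j$;
- negates the $a$-coordinate of the probes $\Gamma_j(t,\cdot)$.

It fixes all other data. Permuting rows does not change column products, so $\sigma$ preserves all constraints and permutes the worlds. The sum $v_{a,t}+\omega$ is unchanged on the three rotated strands. Hence $\sigma$ maps every cell of $\mathcal M$ onto a cell, apart from the sockets of these three strands.

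Write $S_\omega$ for the set of right worlds of $j$ on $(a,t,\omega)$, and $B_e$ for the set of probes $\Gamma_j(t,\cdot)$ with $a$-coordinate $e$. In $\mathcal N_w$ the three sockets yield the cells
$$B_{x_a},\qquad S_{x_a},\qquad S_0,\qquad S_{-x_a}\cup B_{-x_a}.$$
Their images under $\sigma$ are
$$B_{-x_a},\qquad S_0,\qquad S_{-x_a},\qquad S_{x_a}\cup B_{x_a},$$
which are the corresponding cells of $\mathcal N_{w^a}$.

On all other cells $\mathcal N_w$ and $\mathcal N_{w^a}$ agree, since $w$ and $w^a$ share their $\bar a$-cell and their $d$-cell. The hub cells and middle cells of $j$ are unsplit, so $\sigma$ respects them. In the remaining nontrivial cells $\sigma$ preserves types, and so respects the splits present in $\mathcal N$. It also maps the $\bar a$-cell and the $d$-cell of $w$ onto themselves, and so respects their splits by $X$. ∎

We now prove the following claim by induction on $\phi$. Proposition 6 is the case $P=\emptyset$ and $\mathcal N=\mathcal M$.

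> For every $P$ and every $P$-admissible $\mathcal N$, the extension of $\phi$ in $\mathcal N$ is a union of $P$-types.

By Lemma 10, it suffices to take a node $j$ failing at $P$ and a probe $w=\Gamma_j(t,x)$, and to show that $w$ agrees on $\phi$ with $w^b$ or with $w^c$. By Lemma 11 we may assume that $\mathcal N$ is intact at $w$. Agents other than $b,c,d$ can be dropped from all coalitions.

Atoms and connectives are immediate. If $A$ is empty, $C_A\psi$ is equivalent to $\psi$. Otherwise the $A$-component of $w$ contains $w^b$ or $w^c$, which settles the case $C_A\psi$.

Let $\phi=[\psi]^\pm_A\psi'$. By induction, $X=[\![\psi]\!]$ is a union of $P$-types. If $w\notin X$, then $\phi$ holds at both $w$ and $w^b$. So let $w\in X$. Put $P'=P\cup\{j\}$. The node $j$ fails at $P'$, so $w$ and $w^b$ have the same $P'$-type. A global announcement to at most one agent is local, so three cases remain.

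*Case 1: the announcement is local and splits a socket of $w$.* Lemma 12 applies.

*Case 2: the announcement is local and splits no socket of $w$.* Then at most the $d$-cell of $w$ is split, and the refinements at $w$ and $w^b$ coincide. This cell is a union of $P'$-types, because $t_j$ is pinned in $P'$. By (A1) and (A2), the refinement is $P'$-admissible. The induction hypothesis for $\psi'$ and $P'$ gives the result.

*Case 3: the announcement is global and $|A|\ge2$.* Either $d\in A$ or $A=\{b,c\}$. In both cases the $A$-component $Y$ of $w$ contains all four probes $\Gamma_j(t,\cdot)$, so the refinements at $w$ and $w^b$ coincide.

Every $P'$-symmetry is an automorphism of $\mathcal N$ that permutes these four probes, and so it preserves $Y$. Moreover, if $Y$ contains a probe of a node failing at $P'$, then one step along any agent in $A$ reaches a probe of the same $P'$-type and the opposite parity. By Lemma 10, $Y$ is a union of $P'$-types. By (A1) and (A2) the refinement is $P'$-admissible, and we conclude as in Case 2. ∎

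### Proof of Theorem 7

*Contraction preserves truth.* Let $\mathcal M'$ arise from a model $\mathcal M$ by contracting a module $X$ to $x$. Let $h$ send $X$ to $x$ and fix all other worlds. Then $h$ maps each $a$-cell onto an $a$-cell, and hence each $A$-component onto an $A$-component. We show that $[\![\phi]\!]_{\mathcal M}=h^{-1}[\![\phi]\!]_{\mathcal M'}$, by induction on $\phi$ and for all $\mathcal M$ and $X$ at once.

The static cases are standard. For an assignment, the assigned formula is constant on $X$ by induction. So $X$ remains a module, and the assignment commutes with contraction.

For an announcement of $\psi$, call a cell *mixed* if $\psi$ is not constant on it. A mixed cell $E$ is not contained in $X$, so it contains $X$ or is disjoint from it. Thus $E=h^{-1}h(E)$, and $h$ matches the mixed cells of the two models. It follows that the announcement at $w$ splits $E$ iff the announcement at $h(w)$ splits $h(E)$. Again $X$ remains a module, and the refinement commutes with contraction. In both dynamic cases we finish with the induction hypothesis.

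*Computing a core.* For $B\subseteq Ag$, consider a class $Q$ of the relation "same valuation, and $a$-related for all $a\notin B$". The union of the $B$-components contained in $Q$ is empty or a module. Every module lies in one of these unions: take for $B$ the set of agents for which it is a union of cells. So a module with more than one world can be found in polynomial time, if one exists.

*Equivalent cores are isomorphic.* Let $(\mathcal M,w)$ and $(\mathcal M',w')$ be finite, connected, prime and equivalent in GLAL$^{:=}$. We use induction on $\sum_a|{\sim_a}|$ in $\mathcal M$.

The classes of GLAL$^{:=}$-equivalence on the worlds of the two models are definable. Store them in fresh atoms, using the same assignments in both models. This preserves primeness and all equivalences between worlds. The class of a world determines which classes occur in each of its cells.

If every cell of $w$ meets only one class, then by connectedness all worlds of both models lie in that class. Each model is then a module, hence a singleton, and we are done.

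Otherwise some $a$-cell $E$ of $w$ meets several classes. Split it into the part $E_1$ in the class of $w$ and the rest $E_2$. Split the $a$-cell $E'$ of $w'$ into $E'_1$ and $E'_2$ in the same way. Choose equivalent worlds $v\in E_2$ and $v'\in E'_2$. These splits result from announcing the class atom of $w$ to $a$ at $w$ and $w'$. They also result from announcing its negation at $v$ and $v'$.

After the splits, a world lies in $E$ or $E'$ exactly when its $a$-cell lacks a class prescribed by its own class atom. Hence one formula defines $E_1$ and $E'_1$, and another defines $E_2$ and $E'_2$. Store these in two more fresh atoms, obtaining $\mathcal N$ and $\mathcal N'$. In these models $w$ is equivalent to $w'$, and $v$ to $v'$.

A module of $\mathcal N$ lies in $E_1$, lies in $E_2$, or is disjoint from $E$. In each case it is a module of $\mathcal M$. So the components of $\mathcal N$ are prime, and likewise those of $\mathcal N'$. By induction, the pointed components of $w$ and $w'$ are isomorphic, as are those of $v$ and $v'$. There are no other components.

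By the stored atoms, the component of $w$ contains $E_2$ iff that of $w'$ contains $E'_2$. So either the first isomorphism, or the union of the two, is an isomorphism from $(\mathcal N,w)$ to $(\mathcal N',w')$. It maps $E$ onto $E'$, and is therefore an isomorphism from $(\mathcal M,w)$ to $(\mathcal M',w')$.

Any two cores of one pointed model are equivalent, so uniqueness follows as well. ∎

### Proof of Corollary 8

By Theorem 7 the problem reduces to isomorphism of finite relational structures, and hence to graph isomorphism.

Conversely, take a nonempty graph and add a vertex adjacent to all others. The worlds are the vertices, which satisfy $p$, and the incident pairs $(v,e)$ of a vertex and an edge, which do not. A $b$-cell consists of a vertex and its pairs. The two pairs of an edge form a $c$-cell. All other cells are singletons. The actual world is the added vertex.

This model is connected, and it is prime. Indeed, every $b$-cell contains both values of $p$, so a module lies inside one $b$-cell. If it had two worlds, they would be pairs in different $c$-cells. The module would then be a union of $c$-cells, and would leave its $b$-cell.

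Two such pointed models are isomorphic iff the original graphs are, and Theorem 7 applies. ∎

### Proof of Theorem 9

We use the model $\mathcal M$ of Definition 4.

(1) Drop parity from all types. Consider only those admissible models that split no cells other than cells $[t_k=t]$. Repeat the final induction in the proof of Proposition 6, for formulas without global announcements and for all nodes $j$.

Failure of $j$ was used only in Lemma 11, and to ensure that the probes $\Gamma_j(t,\cdot)$ have one type. The latter is now automatic. Lemma 11 is not needed, since these models are intact at every probe. Case 2 stays within this class of models, and Case 3 does not arise.

Hence all probes of any one node agree in $\mathcal M$ on the formulas without global announcements. For a node that holds at $\emptyset$, Proposition 5 separates its even and odd probes in GLAL.

(2) Let $j$ be a test, with rule $q$ and copy equation $q'$. It fails at $\emptyset$, so by Proposition 6 its probes agree on all GLAL formulas.

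Take a fresh atom $p$, and let $\mathit{Own}^*_j$ be $\mathit{Own}_j$ with $\mathit{Al}_j^a\land p$ in place of $\mathit{Al}_j^a$. Consider
$$[\neg\mathit{tag}]_d\ \Big[p:=\bigvee_{a\in\{b,c\}}(R_j^a\land\hat K_a\Gamma_j)\Big]\ [\Gamma_j]_b\,[\Gamma_j]_c\ \exists t_{\ell(j)}\,\exists r_j\,\exists s_j^b\,\exists s_j^c\,\big(\mathit{Own}^*_j\land \mathit{Eq}_q\land \mathit{Eq}_{q'}\big).$$
The atom $p$ excludes the spare strands without deleting them. So both $\mathit{Eq}_q$ and $\mathit{Eq}_{q'}$ have the meaning established in the proof of Proposition 5. At $\Gamma_j(t,x)$, the formula says that $x_b\,r_j=x_c\,t_{\ell(j)}$ and $r_j=t_{\ell(j)}$ have a common solution. This holds exactly at the even probes. ∎
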